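\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Convergence of polynomial relaxations for graphically structured problems on spheres: A linear programming approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give an elementary proof of a theorem of Kenis, Laude and Patrinos on sphere-valued Markov random fields with geodesic coupling: polynomial multipliers of degree $n$ recover the value of the local marginal polytope relaxation up to an error $\mathcal{O}(1/n)$. The original argument uses optimal transport duality, infinite-dimensional convex duality, the existence of an optimal multiplier and Jackson's theorem on the sphere. We instead obtain the multipliers from one finite linear program followed by one explicit convolution. The error of the convolution is bounded by comparing each period of the kernel with the first. Apart from calculus, the only result we quote is finite-dimensional linear programming duality. The proof covers all graphs and all lower semi-continuous unary terms, and its constant is explicit and of optimal order in the dimension.
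\end{abstract}

\paragraph{Key words:} Markov random fields, linear programming duality, polynomial approximation
\paragraph{MSC codes:} 90C26, 90C05, 41A25

\tableofcontents

\section{Introduction}
\subsection{Motivation}
In this paper we study lower bounds for energies that couple neighboring variables through their distance. For a finite directed graph $(\cV,\cE)$, a compact metric space $(\Omega,d)$ and lower semi-continuous (lsc) functions $f_u:\Omega\to\bR$, the problem is
\begin{equation}\label{eq:P}
\min_{x\in\Omega^\cV}\Big\{F(x):=\sum_{u\in\cV}f_u(x_u)+\sum_{(u,v)\in\cE}d(x_u,x_v)\Big\}.\tag{P}
\end{equation}
When $\Omega$ is a sphere with its geodesic distance, this models total variation denoising of phases, directions or chromaticities.

Kenis, Laude and Patrinos \cite{KLP} relax \eqref{eq:P} to a linear program over measures. They bound its value from below by attaching to each edge a $1$-Lipschitz polynomial of degree at most $n$. Their main result \cite[Theorem 3.5]{KLP} is that on the $m$-dimensional sphere this loses at most $2|\cE|C_m/n$, and that on trees the same bound holds relative to \eqref{eq:P} itself.

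Their proof first produces an exactly optimal multiplier in the space of continuous functions and then approximates it. Since the approximation introduces an error anyway, a nearly optimal multiplier is enough. We read one off from a finite linear program, which removes all functional analysis from the argument.

\subsection{Related work}
\paragraph{Continuous Markov random fields}
Fix and Agarwal \cite{FA} introduced subspace approximations of the dual problem and bounded the gap by a uniform approximation error, as we do in our last step. The dual with one Lipschitz multiplier per edge is studied in \cite{BLMMC}, where strong duality is derived from the Kantorovich--Rubinstein and Fenchel--Rockafellar theorems. Spheres are treated in \cite{KLP}; see also the conference paper \cite{KLP24}. The proof in \cite{KLP}, the only one we know, rests on the following tools:
\begin{enumerate}
\item Kantorovich duality and Fenchel--Rockafellar duality for measures and continuous functions (Theorem 2.2 there);
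\item $c$-transforms and the Arzel\`a--Ascoli theorem, which give a dual maximizer (Theorem 2.4);
\item a gluing lemma for Borel measures from \cite{Las}, which handles trees (Theorem 2.1);
\item the spherical Jackson theorem, quoted from \cite{NS,Rag};
\item the fact that spherical convolution preserves a Lipschitz bound (Theorem 3.7).
\end{enumerate}

\paragraph{Finite label spaces}
For finitely many labels, the linear programming relaxation, its dual and its exactness on trees are classical \cite{WJ}. Passing through finite problems is also a known route to Kantorovich duality; see the proof of \cite[Theorem 5.10]{Vil}. We return from the finite problem to $\Omega$ by the extension formula of McShane \cite{McS}.

\paragraph{Approximation on spheres}
The kernel of Newman and Shapiro \cite{NS} is built from Gegenbauer polynomials. Its analysis uses Gaussian quadrature and a bound on their largest zero, and gives a constant linear in $m$; see \cite[Theorem 3.1]{MMV} for a recent account with a better numerical factor than ours. We use the classical generalized Jackson kernel, which was applied on spheres in \cite{LN}. For fixed $m$ the order of its moments is well known, and is usually found by estimating the moment and the normalizing integral separately \cite[Lemma 3.2]{WC}, \cite[Lemma 4.1]{Wu}. The rotation argument for item 5 appears in \cite{KLP} and earlier in \cite{DK}. We keep that idea and only shorten its verification.

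\subsection{Summary and contributions}
In Section~\ref{sec:duality} we restrict the relaxation to a finite set of labels, made up of minimizers of the $f_u$ over small cells. With this choice, discontinuities of the unary terms cause no error. A dual solution of the finite program extends to nearly optimal Lipschitz multipliers, and a primal solution settles the case of trees. This replaces items 1--3.

In Section~\ref{sec:poly} we smooth these multipliers and prove the main theorem with $C_m=4\pi(m+1)$. In place of item 4 we prove the required kernel estimate directly. A periodicity argument does this without orthogonal polynomials and without estimating the normalizing constant.

These two sections contain the whole proof. Appendix~\ref{app:sharp} shows that the order $m/n$ cannot be improved. Appendix~\ref{app:general} obtains the companion rate for general couplings \cite[Theorem 3.2]{KLP} by the same method.

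\subsection{Notation}
The label of an optimization problem also denotes its optimal value. We write $\Out(u)$ and $\In(u)$ for the sets of edges leaving and entering $u$, and $\deg(u)=|\Out(u)|+|\In(u)|$, so that $\sum_u\deg(u)=2|\cE|$. The graph is called a tree if it is one after forgetting orientations. We abbreviate $\langle\mu,f\rangle=\int f\dd\mu$. The set of $1$-Lipschitz functions on $\Omega$ is $\lip(\Omega,d)$, and $\|\cdot\|_\infty$ is the supremum norm on $\Omega$.

For $m\ge1$ the unit sphere $\cS^m\subset\bR^{m+1}$ carries the distance $d(x,y)=\arccos\langle x,y\rangle$ and the rotation invariant probability measure $\sigma$. For fixed $x$, the angle $\theta=d(x,\cdot)$ has under $\sigma$ a density proportional to $\sin^{m-1}\theta$ on $(0,\pi)$. Finally, $\bR_n[x]$ is the space of polynomials on $\bR^{m+1}$ of degree at most $n$.

\section{Local marginal polytope relaxation and linear programming duality}\label{sec:duality}
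\subsection{Finite vs.\ continuous label space}
In this section $(\Omega,d)$ is any nonempty compact metric space. The local marginal polytope relaxation of \eqref{eq:P} is
\begin{equation}\label{eq:RP}
\inf_{\mu,\gamma}\ \sum_{u\in\cV}\langle\mu_u,f_u\rangle+\sum_{e\in\cE}\langle\gamma_e,d\rangle.\tag{R-P}
\end{equation}
Here $\mu_u$ and $\gamma_e$ are Borel probability measures on $\Omega$ and $\Omega^2$, respectively, and $\gamma_{(u,v)}$ has marginals $\mu_u$ and $\mu_v$. If all $\mu_u$ are required to be supported on a nonempty finite set $X\subset\Omega$, we obtain the finite linear program
\begin{equation}\label{eq:LP}
\begin{aligned}
\min_{\mu,\gamma\ge0}\quad&\sum_{u\in\cV}\langle\mu_u,f_u\rangle+\sum_{e\in\cE}\langle\gamma_e,d\rangle\\
\text{subject to}\quad&\textstyle\sum_{x\in X}\mu_u(x)=1&&(u\in\cV),\\
&\textstyle\sum_{y\in X}\gamma_e(x,y)-\mu_u(x)=0&&(e=(u,v)\in\cE,\ x\in X),\\
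&\textstyle\mu_v(y)-\sum_{x\in X}\gamma_e(x,y)=0&&(e=(u,v)\in\cE,\ y\in X).
\end{aligned}\tag{LP$_X$}
\end{equation}
Its feasible set is nonempty and compact, so the minimum is attained.

\begin{lemma}\label{lem:primal}
For every nonempty finite $X\subset\Omega$ we have $\eqref{eq:RP}\le\eqref{eq:LP}$. On a tree we also have $\eqref{eq:P}\le\eqref{eq:LP}$.
\end{lemma}
\begin{proof}
The first inequality holds because the feasible set has been restricted. On a tree, let $(\mu,\gamma)$ solve \eqref{eq:LP} and draw a random $x\in X^\cV$ as follows. Draw the label of a root $r$ from $\mu_r$. Then draw the label of each child from the conditional distribution of $\gamma_e$ given the label of its parent, where $e$ is the edge joining them. By induction each $x_u$ has law $\mu_u$, and $(x_u,x_v)$ has law $\gamma_{(u,v)}$ for each edge $(u,v)$. The expectation of $F(x)$ is therefore \eqref{eq:LP}, and it is at least $\min F$.
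\end{proof}

\subsection{Duality}
For multipliers $\varphi\in\lip(\Omega,d)^\cE$ the dual objective is
\[
D(\varphi)=\sum_{u\in\cV}\min_{x\in\Omega}\,(f_u-\Div_u\varphi)(x),
\qquad
\Div_u\varphi=\sum_{e\in\In(u)}\varphi_e-\sum_{e\in\Out(u)}\varphi_e .
\]
This is the objective of \cite{KLP}, where each minimum is written as a negative support function. We use linear programming duality in the following form \cite[Section 7.4]{Sch}: if the finite-dimensional program $\min\{c^\top z: Az=b,\ z\ge0\}$ has an optimal solution, then so does $\max\{b^\top w:A^\top w\le c\}$, and the two values agree.

\begin{lemma}\label{lem:dual}
For every $\delta>0$ there are a nonempty finite set $X\subset\Omega$ and $\varphi\in\lip(\Omega,d)^\cE$ such that $D(\varphi)\ge\eqref{eq:LP}-2|\cE|\delta$.
\end{lemma}
\begin{proof}
Cover $\Omega$ by finitely many nonempty closed cells of diameter at most $\delta$. Let $X$ consist of one minimizer of each $f_u$ on each cell. These exist because $f_u$ is lsc.

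Linear programming duality gives multipliers $\lambda_u$, $\alpha_e(x)$ and $\beta_e(y)$ for the three groups of constraints in \eqref{eq:LP} such that $\sum_u\lambda_u=\eqref{eq:LP}$ and, for all $x,y\in X$,
\begin{align}
\alpha_e(x)-\beta_e(y)&\le d(x,y),\label{eq:edge}\\
\lambda_u&\le f_u(x)+\sum_{e\in\Out(u)}\alpha_e(x)-\sum_{e\in\In(u)}\beta_e(x).\label{eq:vertex}
\end{align}
Define
\[
\varphi_e(x)=\min_{y\in X}\,\{\beta_e(y)+d(x,y)\},\qquad x\in\Omega.
\]
As a minimum of $1$-Lipschitz functions, $\varphi_e$ is $1$-Lipschitz. On $X$ we have $\alpha_e\le\varphi_e$ by \eqref{eq:edge}, and $\varphi_e\le\beta_e$ by taking $y=x$. Hence \eqref{eq:vertex} gives $f_u-\Div_u\varphi\ge\lambda_u$ on $X$.

Now let $x\in\Omega$, and let $x'\in X$ minimize $f_u$ on a cell containing $x$. Then $f_u(x)\ge f_u(x')$ and $d(x,x')\le\delta$, so
\[
(f_u-\Div_u\varphi)(x)\ge(f_u-\Div_u\varphi)(x')-\deg(u)\delta\ge\lambda_u-\deg(u)\delta .
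\]
Minimizing over $x$ and summing over $u$ proves the claim.
\end{proof}

\section{Polynomial multipliers on the sphere}\label{sec:poly}
From now on $\Omega=\cS^m$ and $d$ is the geodesic distance. Level $n$ of the hierarchy in \cite{KLP} is
\begin{equation}\label{eq:Dn}
\sup\big\{D(p):\ p_e\in\bR_n[x]\cap\lip(\cS^m,d)\text{ for all }e\in\cE\big\}.\tag{mR-D$^n$}
\end{equation}
The main result is \cite[Theorem 3.5]{KLP}, here with an explicit constant.

\begin{theorem}\label{thm:main}
Let $m,n\ge1$ and $C_m=4\pi(m+1)$. For every finite directed graph $(\cV,\cE)$ and all lsc functions $f_u:\cS^m\to\bR$,
\[
\eqref{eq:RP}-\eqref{eq:Dn}\le\frac{2|\cE|C_m}{n}.
\]
On a tree the same bound holds for $\eqref{eq:P}-\eqref{eq:Dn}$.
\end{theorem}

To prove it we turn the multipliers of Lemma~\ref{lem:dual} into polynomials. We first construct a polynomial probability density that is concentrated near a given point.

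\begin{lemma}\label{lem:kernel}
There is a univariate polynomial $\kappa$ of degree at most $n$, nonnegative on $[-1,1]$, such that for all $x\in\cS^m$
\[
\int\kappa(\langle x,y\rangle)\dd\sigma(y)=1,
\qquad
\int d(x,y)\,\kappa(\langle x,y\rangle)\dd\sigma(y)\le\frac{C_m}{n}.
\]
\end{lemma}
\begin{proof}
Let $k=\lfloor n/(m+1)\rfloor+1$ and
\[
\kappa(\cos\theta)=c\,\Big(\frac{1-\cos k\theta}{1-\cos\theta}\Big)^{m+1},
\]
where $c>0$ makes the first integral equal to $1$. Since $1-\cos k\theta$ is a polynomial of degree $k$ in $\cos\theta$ that vanishes at $\cos\theta=1$, this defines a polynomial of degree $(m+1)(k-1)\le n$. It is nonnegative on $[-1,1]$.

The second integral is the mean of the probability density $\rho$ on $(0,\pi)$ that is proportional to $\kappa(\cos\theta)\sin^{m-1}\theta$. By the half-angle formulas,
\[
\rho(\theta)=c'\,(1-\cos k\theta)^{m+1}\cdot\cot^{m-1}(\theta/2)\cdot\frac{1}{\sin^{4}(\theta/2)}
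\]
with a constant $c'>0$. Put $\rho=0$ on $[\pi,\infty)$. Of the three factors, the first has period $a=2\pi/k$ and the second is nonincreasing. For the third we use $t/\pi\le\sin(t/2)\le t/2$ on $[0,\pi]$. For $0<\theta\le a$ and integers $j\ge1$ this gives
\[
\rho(\theta+ja)\le\Big(\frac\pi2\cdot\frac{\theta}{\theta+ja}\Big)^4\rho(\theta)\le\frac{(\pi/2)^4}{(j+1)^4}\,\rho(\theta),
\]
the case $\theta+ja\ge\pi$ being trivial. As $\rho$ has total mass $1$, we conclude that
\[
\int_0^\pi\theta\rho(\theta)\dd\theta
=\sum_{j\ge0}\int_0^a(\theta+ja)\,\rho(\theta+ja)\dd\theta
\le a+a\Big(\frac\pi2\Big)^4\sum_{j\ge1}\frac{j}{(j+1)^4}\le2a .
\]
Here $(\pi/2)^4<8$, and the last series equals $\zeta(3)-\zeta(4)=0.1197\ldots<1/8$. Finally, $2a=4\pi/k\le C_m/n$.
\end{proof}

For continuous $\varphi:\cS^m\to\bR$ let
\[
K\varphi(x)=\int\varphi(y)\,\kappa(\langle x,y\rangle)\dd\sigma(y).
\]
Expanding $\kappa(\langle x,y\rangle)$ in monomials of $x$ shows that $K\varphi\in\bR_n[x]$.

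\begin{lemma}\label{lem:smooth}
If $\varphi\in\lip(\cS^m,d)$, then $\|K\varphi-\varphi\|_\infty\le C_m/n$ and $K\varphi\in\lip(\cS^m,d)$.
\end{lemma}
\begin{proof}
The first claim follows by integrating $|\varphi(y)-\varphi(x)|\le d(x,y)$ against the density of Lemma~\ref{lem:kernel}.

Given $x,x'\in\cS^m$, choose orthonormal coordinates $\bR^{m+1}=\mathbb{C}\times\bR^{m-1}$ in which $x=(1,0)$ and $x'=(\xi,0)$ with $|\xi|=1$. The rotation $R(z,w)=(\xi z,w)$ maps $x$ to $x'$. For $y=(z,w)\in\cS^m$ it satisfies $\|Ry-y\|=|\xi-1|\,|z|\le\|x'-x\|$. Since $d$ is an increasing function of the Euclidean distance, $d(Ry,y)\le d(x',x)$. Substituting $Ry$ for $y$ in the integral for $K\varphi(x')$, we get
\[
|K\varphi(x')-K\varphi(x)|\le\int|\varphi(Ry)-\varphi(y)|\,\kappa(\langle x,y\rangle)\dd\sigma(y)\le d(x',x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta>0$, take $X$ and $\varphi$ from Lemma~\ref{lem:dual}, and put $p_e=K\varphi_e$. By Lemma~\ref{lem:smooth}, $p$ is feasible for \eqref{eq:Dn} and $\|\Div_up-\Div_u\varphi\|_\infty\le\deg(u)C_m/n$. Therefore
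\[
\eqref{eq:Dn}\ge D(p)\ge D(\varphi)-\frac{2|\cE|C_m}{n}\ge\eqref{eq:LP}-2|\cE|\Big(\frac{C_m}{n}+\delta\Big).
\]
By Lemma~\ref{lem:primal} we may replace \eqref{eq:LP} by \eqref{eq:RP}, and on a tree by \eqref{eq:P}. As $\delta>0$ was arbitrary, both claims follow.
\end{proof}

\begin{remark}[a single edge]\label{rem:edge}
The approximation step is inherent in the theorem. Take a single edge $(u,v)$ with $f_u=-\varphi$ and $f_v=\varphi$, where $\varphi\in\lip(\cS^m,d)$. The function $d(x,y)-\varphi(x)+\varphi(y)$ is nonnegative and vanishes on the diagonal, so $\eqref{eq:RP}=\eqref{eq:P}=0$. Moreover $D(p)=\min(p-\varphi)-\max(p-\varphi)$. Since constants may be added to $p$,
\[
\eqref{eq:RP}-\eqref{eq:Dn}=2\inf\big\{\|p-\varphi\|_\infty:\ p\in\bR_n[x]\cap\lip(\cS^m,d)\big\}.
\]
Every proof of Theorem~\ref{thm:main} thus yields an approximation bound like that of Lemma~\ref{lem:smooth}.
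\end{remark}

\section{Conclusion}
In this paper we have derived the convergence rate of Kenis, Laude and Patrinos from finite linear programming duality and a one-dimensional kernel estimate. The polynomial multipliers are given by an explicit formula in terms of a dual solution of the finite program. The sphere enters only through Lemmas~\ref{lem:kernel} and~\ref{lem:smooth}, so the same rate holds on any compact label space for which an analogue of Lemma~\ref{lem:smooth} is available.

\appendix

\section{An example showing that the rate is sharp}\label{app:sharp}
We combine Remark~\ref{rem:edge} with a classical packing argument; compare \cite[Theorem 1.2]{MMV}.

\begin{example}[a gap of order $m/n$]
Let $n\ge m$ and $\varepsilon=m/(12n)$. On the sphere, $x_{m+1}^2$ can be eliminated from any polynomial. The restrictions of $\bR_n[x]$ to $\cS^m$ therefore form a space of dimension at most
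\[
2\binom{n+m}{m}\le2\Big(\frac{2\mathrm{e}n}{m}\Big)^m<\varepsilon^{-m}.
\]
By comparing volumes, a maximal $\varepsilon$-separated subset of the unit ball of $\bR^m$ has at least $\varepsilon^{-m}$ points. Lifting it to the upper hemisphere gives an $\varepsilon$-separated set $Z\subset\cS^m$ of the same size. Hence there is $w\in\bR^Z$ with $\sum_z|w_z|=1$ and $\sum_zw_zp(z)=0$ for all $p\in\bR_n[x]$.

The function $\varphi(x)=\min_{z\in Z}\{\frac\varepsilon2\sign w_z+d(x,z)\}$ is $1$-Lipschitz and equals $\frac\varepsilon2\sign w_z$ at each $z\in Z$. For every $p\in\bR_n[x]$ it follows that
\[
\|\varphi-p\|_\infty\ge\sum_{z\in Z}w_z\big(\varphi(z)-p(z)\big)=\frac\varepsilon2 .
\]
The corresponding instance in Remark~\ref{rem:edge} has $\eqref{eq:RP}-\eqref{eq:Dn}\ge m/(12n)$.
\end{example}

\section{The rate for general coupling terms}\label{app:general}
Let $\Omega=\cS^m$. In \eqref{eq:P}, \eqref{eq:RP} and \eqref{eq:LP}, replace the cost $d$ on edge $e$ by a function $f_e:\Omega^2\to\bR$. Assume that $f_e$ has modulus of continuity $\omega_e$ in each variable, where $\omega_e$ is nondecreasing and tends to $0$ at $0$. Up to the sign of the second multiplier, the general hierarchy of \cite{KLP} is
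\begin{equation}\label{eq:Gn}
\sup_{p,q}\ \Big\{D(p,q):=\sum_{u\in\cV}\min_{x\in\Omega}\Big(f_u+\sum_{e\in\Out(u)}p_e-\sum_{e\in\In(u)}q_e\Big)(x)\Big\},\tag{R-D$^n$}
\end{equation}
where $p_e,q_e\in\bR_n[x]$ satisfy $p_e(x)-q_e(y)\le f_e(x,y)$ on $\Omega^2$. The following is \cite[Theorem 3.2]{KLP} with an explicit constant.

\begin{theorem}
We have $\eqref{eq:RP}-\eqref{eq:Gn}\le4(C_m+1)\sum_{e\in\cE}\omega_e(1/n)$. On a tree the same bound holds for $\eqref{eq:P}-\eqref{eq:Gn}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:primal} and the derivation of \eqref{eq:edge}--\eqref{eq:vertex} hold unchanged with $f_e$ as the edge cost. Put
\[
\varphi_e(x)=\min_{y\in X}\{\beta_e(y)+f_e(x,y)\},\qquad
\psi_e(y)=\max_{x\in\Omega}\{\varphi_e(x)-f_e(x,y)\}.
\]
Both functions have modulus $\omega_e$, and $\varphi_e(x)-\psi_e(y)\le f_e(x,y)$ on $\Omega^2$. On $X$ we have $\alpha_e\le\varphi_e$ and $\psi_e\le\beta_e$. The last step in the proof of Lemma~\ref{lem:dual} then gives $D(\varphi,\psi)\ge\eqref{eq:LP}-2\sum_e\omega_e(\delta)$.

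If $g$ has modulus $\omega_e$, cutting a shortest arc into pieces of length at most $1/n$ shows that $|g(x)-g(y)|\le(1+n\,d(x,y))\,\omega_e(1/n)$. By Lemma~\ref{lem:kernel}, $\|Kg-g\|_\infty\le\varepsilon_e:=(C_m+1)\,\omega_e(1/n)$. The polynomials $p_e=K\varphi_e-\varepsilon_e$ and $q_e=K\psi_e+\varepsilon_e$ thus satisfy
\[
\varphi_e-2\varepsilon_e\le p_e\le\varphi_e,\qquad\psi_e\le q_e\le\psi_e+2\varepsilon_e .
\]
So they are feasible and $D(p,q)\ge D(\varphi,\psi)-4\sum_e\varepsilon_e$. Apply Lemma~\ref{lem:primal} and let $\delta\to0$.
\end{proof}

\end{document}
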